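# A Note on the Continuity of Decision Rules for Risk-Averse Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Walkup and Wets proved that two-stage stochastic linear programs with random right-hand sides have continuous piecewise linear optimal decision rules, and that piecewise linearity is lost at three stages. This note examines what becomes of continuity when each expectation is replaced by a law-invariant coherent risk measure. The right-hand sides are bounded and independent from stage to stage, the decisions are bounded, and an optimal rule must solve its stage problem in every feasible state.

For spectral risk measures, continuous optimal rules exist with any number of stages, and Lipschitz ones with three. For conditional value-at-risk at a level strictly between 0 and 1, continuity is all that remains at four stages: every continuous map between cubes occurs as a unique optimal rule. For every measure except the mean and the worst case, four-stage rules obey no prescribed modulus of continuity. If the measure fails to be piecewise linear on some finite sample space, they can be forced to jump.

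## A NOTE ON THE CONTINUITY OF DECISION RULES FOR RISK-AVERSE STOCHASTIC PROGRAMS

The theorem of Walkup and Wets [17] gives two-stage programs optimal decision rules with two properties, continuity and piecewise linearity. Their three-stage example removes the second property and leaves the first intact. This note follows the first property into the nested risk-averse model of [13], with bounded decisions and bounded, stagewise independent right-hand sides. For conditional value-at-risk the answer is exact. There are piecewise linear optimal rules at two stages and Lipschitz optimal rules at three. From four stages on, the functions which occur as unique optimal second-stage rules on a cube are *precisely the continuous functions*. Two further examples show that, among law-invariant coherent risk measures, only the mean and the worst case always admit Lipschitz rules, and that a curved measure such as the mean-semideviation of order two can force a jump.

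The early results on the form of optimal rules are surveyed in [5]. In [12] conditions are given under which continuous rules suffice to approach the infimum of a risk-neutral multistage program, which does not make any of them optimal. In the risk-averse model, piecewise linear rules are familiar when the stage problems are linear programs, as with finitely many scenarios and conditional value-at-risk [15], or with two stages [9]. With general distributions the stage problems need be neither linear nor strictly convex. Neither parametric linear programming nor the maximum theorem then yields a continuous rule, and no earlier result covering this case is known to the author. The proof of continuity given here uses a form of the property (P) introduced by Brown [3] in the theory of best approximation. The new point is that this property survives the risk-averse recursion.

Consider the $N$-stage program defined by $Q_{N+1}=0$ and

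$$
\begin{aligned}
V_n(x,\xi)&=\min_y\{c_ny+Q_{n+1}(y)\;:\;T_nx+W_ny\ge \xi,\ y\in X_n\},\\
Q_n(x)&=\rho\big(V_n(x,\xi_n)\big).
\end{aligned}\tag{1}
$$

Here $c_n,T_n,W_n$ are fixed, the $X_n$ are bounded polyhedra, and the first-stage data are deterministic. The random vectors $\xi_2,\dots,\xi_N$ are independent and have bounded supports $\Xi_n$. The components of any one of them may be dependent. We put $V_n=+\infty$ when the stage problem is infeasible, and $Q_n(x)=+\infty$ when this happens with positive probability. The first-stage problem is assumed to have a finite value.

Let $S_n(x,\xi)$ be the set of minimizers in (1). An *optimal decision rule* for stage $n$ selects a point of $S_n(x,\xi)$ wherever $V_n$ is finite. Thus, as in [17], the rule must solve the stage problem in every feasible state. When $\rho$ is not strictly monotone, this asks more than attainment of the first-stage value [16].

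For a bounded random cost $Z$, the *conditional value-at-risk* at level $\alpha\in(0,1]$ is the mean of the worst fraction $\alpha$ of the outcomes. By [11],

$$
C_\alpha(Z)=\min_u\{u+\alpha^{-1}E(Z-u)^+\}.\tag{2}
$$

Thus $C_1=E$. With $C_0=\operatorname{ess\,sup}$, the value $C_\alpha(Z)$ is continuous and nonincreasing in $\alpha\in[0,1]$. The minimizers in (2), which will be called *$\alpha$-thresholds*, are the $u$ with $P(Z>u)\le\alpha\le P(Z\ge u)$. They form an interval whose ends are quantiles of $Z$. Hence, if $|Z-Z'|\le\delta$, every $\alpha$-threshold of $Z$ is within $\delta$ of an $\alpha$-threshold of $Z'$.

A *risk measure* will mean a functional

$$
\rho(Z)=\max_{\mu\in\mathcal M}\int_{[0,1]}C_\alpha(Z)\,\mu(d\alpha),\tag{3}
$$

where $\mathcal M$ is a nonempty weakly compact set of probability measures. These are exactly the law-invariant coherent risk measures on the bounded random variables of a standard atomless space [6], [8]. They are monotone, convex and positively homogeneous, and they commute with the addition of constants. In particular $|\rho(Z)-\rho(Z')|\le\sup|Z-Z'|$. If $\mathcal M$ has one element, $\rho$ is *spectral* [1].

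Call a convex function *admissible* if it is finite and continuous on a nonempty polyhedron, its domain, and is $+\infty$ elsewhere. Backward induction shows that all $V_n$ and $Q_n$ are admissible. Indeed, let $f(p,y)$ be admissible, with $y$ bounded on its domain. Then $\min_yf(p,y)$ is convex, lower semicontinuous, and finite exactly on a polyhedron, so it is continuous there [10, Theorems 10.2 and 20.5]. Next, as in [17], $Q_n(x)$ is finite exactly when $V_n(x,\xi)$ is finite for all $\xi\in\Xi_n$. Taking the worst $\xi$ in each defining inequality shows that these $x$ form a polyhedron. Convexity and continuity pass to $Q_n$ by the properties of $\rho$.

It follows that $S_n$ has a closed graph. A continuous second-stage rule which is optimal with probability 1 is therefore optimal throughout $\Xi_2$, so the examples below cannot be evaded by ignoring a null set.

Our main positive result is as follows.

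**THEOREM 1.** *Let $\rho$ be spectral, or a maximum of finitely many spectral measures. Then, for any number of stages, each solution set $S_n$ of (1) is continuous in the Hausdorff metric on the polyhedron where $V_n$ is finite. In particular, its point of least Euclidean norm is a continuous optimal decision rule.*

*Proof.* Write $|\cdot|$ for the maximum norm. Say that an admissible function $f$ is *flat at $z$ along $d$, with slope $\sigma$*, if $f(z)$ is finite and $f(z\pm d)=f(z)\pm\sigma$. Call $f$ *cylindrical* if, whenever this happens, there is an $\varepsilon>0$ such that

$$
f(w+sd)=f(w)+s\sigma\qquad\text{for } w\in\operatorname{dom}f,\quad |w-z|<\varepsilon,\quad |s|<\varepsilon.\tag{4}
$$

It suffices to verify (4) with $\le$ in place of $=$, since the inequalities for $s$ and $-s$, together with convexity, force equality. We show that every operation in (1) preserves cylindrical functions.

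(a) *Sums and maxima.* Affine functions are cylindrical. So is the function equal to $0$ on a polyhedron and $+\infty$ off it: an inequality which is tight at $z$ and valid at $z\pm d$ is unaffected by moves along $d$, and the other inequalities are slack near $z$. Affine substitutions preserve the property. So do sums, because each term of a flat sum of convex functions is flat.

Let $F=\max(f,g)$, with $f$ and $g$ cylindrical, be flat at $z$ along $d$ with slope $\sigma$. If $f(z)=F(z)$, then $f(z\pm d)\le f(z)\pm\sigma$, so $f$ is flat with slope $\sigma$. Hence

$$
f(w+sd)\le F(w)+s\sigma\tag{5}
$$

for $w\in\operatorname{dom}F$ near $z$ and small $s$. If $f(z)<F(z)$, then (5) holds by continuity, since $w+sd$ stays in the polyhedron $\operatorname{dom}F$. The same applies to $g$, so $F$ is cylindrical.

(b) *Minimization.* Let $f(p,y)$ be cylindrical, with $y$ bounded on its domain. Let $v(p)$ be its minimum in $y$ and $S(p)$ the set of minimizers. We claim that $S$ is continuous and $v$ is cylindrical.

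Since $S$ is bounded and has a closed graph, only its lower semicontinuity is in question. Let $p_k\to p$ in $\operatorname{dom}v$, let $y^*\in S(p)$, and let $y_k$ be a point of $S(p_k)$ nearest to $y^*$. Suppose that $y_k\to\bar y\ne y^*$ along a subsequence, and put $e=(y^*-\bar y)/2$. As $\bar y\in S(p)$, the function $f$ is flat at $(p,\bar y+e)$ along $(0,e)$ with slope $0$.

For large $k$ the point $(p_k,y_k+e)$ lies in $\operatorname{dom}f$. Indeed, a defining inequality which the step $e$ does not tighten holds there because it holds at $(p_k,y_k)$. One which the step does tighten is strict at the limit $(p,\bar y+e)$, because it holds at $(p,\bar y+2e)$.

By (4), the convex function $s\mapsto f(p_k,y_k+e+se)$ is constant near $s=0$, and hence minimal there. Comparison with $s=-1$ gives $y_k+e\in S(p_k)$. But the distance from $y_k+e$ to $y^*$ tends to $|e|$, while that from $y_k$ tends to $2|e|$. This contradiction proves that $S$ is continuous.

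Now let $v$ be flat at $p$ along $d$ with slope $\sigma$. Choose a point from each of $S(p\pm d)$ and write these points as $y\pm e$. By convexity, $y\in S(p)$, and $f$ is flat at $(p,y)$ along $(d,e)$ with slope $\sigma$. For $p'\in\operatorname{dom}v$ near $p$ there is a $y'\in S(p')$ near $y$. Then (4) gives

$$
v(p'+sd)\le f(p'+sd,y'+se)=v(p')+s\sigma
$$

for all $s$ in a fixed neighborhood of $0$. So $v$ is cylindrical.

(c) *Mean and worst case.* Let $V(x,\xi)$ be cylindrical and let $\xi$ have compact support $\Xi$. Let $D$ be the polyhedron, assumed nonempty, of those $x$ for which $V(x,\cdot)$ is finite on $\Xi$.

Suppose $EV(\cdot,\xi)$ is flat at $z$ along $d$. The quantity $V(z+d,\xi)+V(z-d,\xi)-2V(z,\xi)$ is continuous and nonnegative on $\Xi$ and has mean zero, so it vanishes on $\Xi$. Thus $V$ is flat at each $(z,\xi)$ along $(d,0)$, with some slope $\sigma(\xi)$. By (4) this slope is locally constant on $\Xi$. By compactness, one $\varepsilon$ gives

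$$
V(w+sd,\xi)=V(w,\xi)+s\sigma(\xi)
$$

for all $\xi\in\Xi$, $w\in D$, $|w-z|<\varepsilon$ and $|s|<\varepsilon$. Integration shows that $EV$ is cylindrical.

For $F(x)=\max_{\xi\in\Xi}V(x,\xi)$, the two cases leading to (5) give $V(w+sd,\xi')\le F(w)+s\sigma$ for $\xi'\in\Xi$ near any given $\xi\in\Xi$. Compactness again supplies a common $\varepsilon$, so $F$ is cylindrical.

(d) *Spectral measures.* Keep the notation of (c), and abbreviate $C_\alpha(V(x,\xi))$ to $C_\alpha(x)$. By (a) and (c),

$$
\Phi(x,u)=E(V(x,\xi)-u)^+
$$

is cylindrical, with domain $D\times\mathbb R$. Suppose that $R(x)=\int_{(0,1]}C_\alpha(x)\mu(d\alpha)$, with domain $D$, is flat at $z$ along $d$. We may assume $\mu((0,1])>0$. For $\mu$-almost every $\alpha>0$, the function $C_\alpha$ is then flat at $z$ along $d$, with some slope $\sigma_\alpha$. We need a single $\varepsilon$ in (4) for all these $\alpha$.

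Let $M$ bound $|V|$ on $[z-d,z+d]\times\Xi$. For such an $\alpha$, choose $\alpha$-thresholds in $[-M,M]$ at $z\pm d$, and write them as $u_\alpha\pm b$. Then

$$
\alpha C_\alpha(z)\le\alpha u_\alpha+\Phi(z,u_\alpha)
\le\alpha u_\alpha+\tfrac12\sum_\pm\Phi(z\pm d,u_\alpha\pm b)=\alpha C_\alpha(z).
$$

Hence $u_\alpha$ is an $\alpha$-threshold at $z$, and it belongs to the compact set

$$
K=\{u\in[-M,M]:\ \Phi\text{ is flat at }(z,u)\text{ along }(d,b)\text{ for some }|b|\le M\}.
$$

Choose finitely many points $u_i\in K$, with corresponding $b_i$, slopes $\sigma_i$ and radii $\varepsilon_i$ from (4), such that the intervals $|u-u_i|<\varepsilon_i/2$ cover $K$. Choose $0<\varepsilon<\min_i\varepsilon_i$ so that

$$
|V(w,\xi)-V(z,\xi)|<\tfrac12\min_i\varepsilon_i\qquad(\xi\in\Xi,\ w\in D,\ |w-z|<\varepsilon).
$$

Given $\alpha$, fix $i$ with $|u_\alpha-u_i|<\varepsilon_i/2$. At each such $w$ there is an $\alpha$-threshold $u$ with $|u-u_i|<\varepsilon_i$. Therefore, for $|s|<\varepsilon$,

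$$
\alpha C_\alpha(w+sd)\le\alpha(u+sb_i)+\Phi(w+sd,u+sb_i)=\alpha C_\alpha(w)+s(\alpha b_i+\sigma_i).
$$

Equality follows by convexity, and the case $w=z$ shows that $\alpha b_i+\sigma_i=\alpha\sigma_\alpha$. Dividing by $\alpha$ and integrating, we find that $R$ is cylindrical. An atom of $\mu$ at $0$ is handled by (c), and a finite maximum in (3) by (a).

Finally, if $Q_{n+1}$ is cylindrical, then by (a) so is the objective of (1), with the constraints included as infinite values. By (b), $S_n$ is continuous and $V_n$ is cylindrical. By (d), $Q_n$ is cylindrical, which completes the induction. The point of least Euclidean norm in $S_n$ is unique, and so it is continuous by the maximum theorem. ∎

In three situations more than continuity is available. They are recorded in order to show that the examples which follow are sharp. The argument adapts the sign-compatible decompositions of [4]. The idea of a finite set of directions serving for all numbers of scenarios appears in [2].

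**THEOREM 2.** *The program (1) has continuous piecewise linear optimal rules if $\rho=\operatorname{ess\,sup}$. It has Lipschitz optimal rules if $\rho=E$, or if $\rho$ is spectral and $N=3$.*

*Proof.* If $Q_{n+1}$ is polyhedral, stage $n$ is a linear program whose right-hand side is affine in $(x,\xi)$. Then $V_n$ is polyhedral, and there is a continuous piecewise linear optimal solution by [17], [18]. Maximizing each affine piece of $V_n$ over $\Xi_n$ shows that $Q_n$ is again polyhedral when $\rho=\operatorname{ess\,sup}$. This proves the first assertion.

Let $H$ be a finite set of linear forms. Call vectors $u,v$ *compatible* if $h(u)h(v)\ge0$ for all $h\in H$. Say that $f$, with values in $(-\infty,+\infty]$, has *type $H$* if

$$
f(z+u)+f(z+v)\le f(z)+f(z+u+v)\tag{6}
$$

for all $z$ and all compatible $u,v$. A convex function of one form $h$ has type $\{h\}$. A sum has the union of the types of its terms. Integrals and pointwise limits preserve a common type.

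Minimization over a scalar $y$, if it does not produce $-\infty$, turns type $H$ into a type $H'$ depending only on $H$. To see this, scale the forms of $H$ to read $a(x)$ or $a(x)+y$. Let $H'$ consist of the forms of the first kind and the differences of forms of the second kind. Let $u,v$ be compatible for $H'$, and let $w$ be real. For each form of the second kind, consider the interval with ends $-a(u)$ and $a(v)+w$.

Any two of these intervals meet. Indeed, some $\theta\in[0,1]$ satisfies $(1-\theta)(a-a')(u)=\theta(a-a')(v)$, and then $-(1-\theta)a(u)+\theta(a(v)+w)$ is the same for $a$ and $a'$. Hence all the intervals contain a common point $r$, which means that $(u,r)$ and $(v,w-r)$ are compatible for $H$. So

$$
f(x+u,y+r)+f(x+v,y+w-r)\le f(x,y)+f(x+u+v,y+w),
$$

and taking infima gives (6) for the minimized function.

If $\rho=E$, induction now shows that every stage objective, constraints included, has a finite type. If $N=3$, then $(V_3-u)^+$ is the value of a linear program and so has a finite type. By (2), the functions $C_\alpha(V_3(x,\xi_3))$ for $\alpha>0$ have one common type. It passes to the limit $\alpha=0$ and to a spectral $Q_3$. So the stage objectives have finite types in this case too.

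Let a stage objective $f(p,y)$, with $p=(x,\xi)$, have type $H$, and adjoin the coordinates of $p$ to $H$. The hyperplanes $h=0$ divide the space into finitely many closed cones. Fix a finite set of generators for each. Given $y\in S_n(p)$ and $y'\in S_n(p')$, expand $(p'-p,y'-y)$ with nonnegative weights in the generators of a cone containing it. Let $v$ collect the terms with zero $p$-part, and $u$ the others.

With $z=(p,y)$ we have $f(z+v)\ge f(z)$, so (6) gives $f(z+u)\le f(p',y')$. Thus the $y$-part of $z+u$ lies in $S_n(p')$. The $p$-parts of the generators agree in sign coordinate by coordinate and cannot cancel. Hence $|u|\le L|p'-p|$, with $L$ depending only on the generators. So $S_n$ is Lipschitz in the Hausdorff metric. The Steiner point of a compact convex set belongs to the set and depends on it in a Lipschitz manner [14], and this gives the required rule. ∎

One may ask whether Theorem 1 could be sharpened in the same way, perhaps to Hölder continuity. Outside the cases just listed it cannot.

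**THEOREM 3.** *Let $\rho$ be any risk measure (3) other than $E$ and $\operatorname{ess\,sup}$. Let $\omega\ge0$ be nondecreasing, with $\omega(\delta)\to0$ as $\delta\downarrow0$. There is a four-stage program (1), with second-stage observation $\xi$ uniform on the unit square, for which no optimal second-stage rule satisfies*

$$
|y(\xi)-y(\xi')|\le L\,\omega(|\xi-\xi'|)
$$

*on the square for any constant $L$.*

*Proof.* For $p>0$, let $\gamma(p)$ be the risk of the indicator of an event of probability $p$. Thus

$$
\gamma(p)=\max_{\mu\in\mathcal M}\int\min(1,p/\alpha)\,\mu(d\alpha),
$$

with the integrand equal to $1$ at $\alpha=0$. Since $\rho\ne E$, the number $\nu=\gamma(\frac12)-\frac12$ is positive. A cost taking the values $Z_1,Z_2$ with equal probabilities has risk

$$
\tfrac12(Z_1+Z_2)+\nu|Z_1-Z_2|.\tag{7}
$$

Put $\kappa=\lim_{p\downarrow0}\gamma(p)$, and let $\mu\in\mathcal M$ be a weak limit point of maximizers for $p\downarrow0$. Then $\int\min(1,p/\alpha)\,d\mu\ge\kappa$ for every $p>0$, so $\mu(\{0\})\ge\kappa$. Since $C_\alpha\ge E$,

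$$
\rho(Z)\ge\kappa\operatorname{ess\,sup}Z+(1-\kappa)EZ.\tag{8}
$$

As $\rho\ne\operatorname{ess\,sup}$, we have $\kappa<1$. Hence $\gamma(p)>\kappa$ for all $p>0$.

Consider the following program. As in the later examples, the first stage is vacuous, and each line lists the cost and constraints of one stage.

$$
\begin{array}{lll}
\text{stage 2:}&0;&y_1+y_2=r,\quad y_3=t,\\
\text{stage 3:}&w-\kappa v;&v\ge y_1-\zeta,\quad v\ge y_2-(1-\zeta),\quad w\ge y_3-\zeta,\\
\text{stage 4:}&z;&z\ge v-\eta.
\end{array}\tag{9}
$$

All variables lie in $[0,1]$. The observation is $\xi=(r,t)$, the variable $\zeta$ is $0$ or $1$ with equal probabilities, and $\eta\in[0,1]$ has essential infimum $0$. When $\kappa=0$ this is an allocation problem in the spirit of [17]. A load $r$ is divided between two facilities, one of which is later called into service. Calling the first incurs a fee $t$, and load in excess of a random capacity $\eta$ costs $1$ per unit.

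The function $G(v)=\rho((v-\eta)^+)-\kappa v$ is convex, vanishes at $0$, and is nonnegative by (8). It is therefore nondecreasing on $[0,1]$. So the second-stage objective is (7) with

$$
Z_1=G(y_1)+t,\qquad Z_2=G(y_2).
$$

Set $s_0=p_0=1$. For $k\ge1$, choose $0<p_k<p_{k-1}/2$ so small that $e_k=\gamma(p_k)-\kappa$ satisfies $\omega(e_k)<s_{k-1}/(4k)$, and then set $s_k=\nu e_ks_{k-1}/8$. The $s_k$ decrease to $0$. Let $\eta=s_k$ with probability $p_k-p_{k+1}$, for $k\ge0$.

For $0\le v\le s_{k-1}$, the variable $(v-\eta)^+$ is within $s_k$ of $v\,1_{\{\eta\le s_k\}}$. Hence $|G(v)-e_kv|\le s_k$. Take $r=s_{k-1}$ and $0\le t\le e_kr$. The second-stage objective is then within $s_k$ of

$$
\tfrac12(e_kr+t)+2\nu e_k\left|y_1-\tfrac12(r-t/e_k)\right|.
$$

Every optimal $y_1$ is consequently within $s_k/(\nu e_k)=r/8$ of $\frac12(r-t/e_k)$. Thus $y_1\ge3r/8$ at $t=0$, and $y_1\le r/8$ at $t=e_kr$. These two observations are at most $e_k$ apart, while the decisions differ by at least $r/4>k\,\omega(e_k)$. ∎

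It follows from Theorems 2 and 3 that *Lipschitz optimal rules exist for all programs (1) if and only if $\rho$ is the mean or the worst case*. Together with the example of [17], they also show that piecewise linear rules always exist only for the worst case.

No exotic distribution is needed to lose the Lipschitz property. In (9), let $\eta$ be uniform on $[0,1]$, and let $\rho=(1-\lambda)E+\lambda C_{1/2}$ with $0\le\lambda\le1$. Put $\beta=(1+\lambda)/2$. Then $\kappa=0$, $\nu=\lambda/2$, and $G(v)=\beta v^2$ for $v\le\frac12$. For $0<r\le\frac12$ the objective, in terms of $\delta=y_2-y_1$, is

$$
\tfrac14\beta(r^2+\delta^2)+\tfrac12t+\tfrac12\lambda|t-\beta r\delta|.
$$

Its unique minimizer is

$$
y_2-y_1=\min\left\{\lambda r,\ \frac{t}{\beta r}\right\}.\tag{10}
$$

This fails to be Lipschitz for every $\lambda>0$, however small.

For conditional value-at-risk itself, Theorem 1 has a full converse.

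**THEOREM 4.** *Let $\rho=C_\alpha$ with $0<\alpha<1$. For each $m$ and $k$ there is a four-stage program (1) with the following property. Its second-stage decision consists of a copy $t$ of an observation $\xi$, uniform on $[0,1]^m$, and a vector $y\in[0,1]^k$. For every continuous $f:[0,1]^m\to[0,1]^k$, the distributions of the last two stages can be chosen so that $y=f(\xi)$ is the unique optimal decision at every $\xi\in[0,1]^m$.*

*Proof.* The program is

$$
\begin{array}{lll}
\text{stage 2:}&0;&t=\xi,\\
\text{stage 3:}&w;&v_0\ge y_i-a_i,\quad v_0\ge a_i'-y_i\quad(1\le i\le k),\\
&&v_j\ge t_j+b_j,\quad v_j\ge2t_j+b_j'\quad(1\le j\le m),\quad w\ge e,\\
\text{stage 4:}&\sum_{j=0}^m z_j;&z_j\ge v_j-\eta_j\quad(0\le j\le m),
\end{array}\tag{11}
$$

with $0\le t,y\le1$, $\ 0\le v,z\le4$ and $-2m\le w\le0$. Write $\|\cdot\|$ for the Euclidean norm.

For $0<s\le1$, let $\theta(s)$ be the smaller of $1$ and

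$$
\inf\{\tfrac38\|t-\tau\|^2:\ t,\tau\in[0,1]^m,\ |f(t)-f(\tau)|\ge s\}.
$$

This function is nondecreasing, and it is positive by uniform continuity. Let $U$ equal $2^{-i}$ with probability $2^{-i}\theta(2^{-i})$ for $i\ge1$, and equal $1$ with the remaining probability. Put $g(s)=E(s-U)^+$. Then $g(0)=0$, and

$$
0<g(s)\le P(U<s)\le\theta(s)\qquad(0<s\le1).
$$

Consequently

$$
g(|f(t)-f(\tau)|)\le\tfrac38\|t-\tau\|^2\qquad\text{for all }t,\tau.\tag{12}
$$

With probability $1-\alpha$, let all $\eta_j$ equal $4$. With probability $\alpha$, let $\eta_0$ be distributed as $U$ and let the other $\eta_j$ be uniform on $[0,4]$. The fourth-stage cost is nonnegative and is positive with probability at most $\alpha$. So $0$ is an $\alpha$-threshold, and (2) gives

$$
Q_4(v)=g(v_0)+\tfrac18\sum_{j=1}^mv_j^2.
$$

This is nondecreasing in each variable, so it is optimal to take all third-stage variables as small as possible.

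With probability $\alpha$, let the third-stage data be $a_i=1$, $a_i'=0$, $b_j=-1$, $b_j'=0$ and $e=0$. Then $v_0=0$ and $v_j=2t_j$, and the third-stage value is $Z_*=\frac12\|t\|^2$.

With probability $1-\alpha$, draw $\tau$ uniformly from $[0,1]^m$, and let $a=a'=f(\tau)$, $b=3\tau$, $b_j'=-2$ and $e=-\frac32\|\tau\|^2$. The third-stage value is then

$$
\begin{aligned}
Z_\tau&=g(|y-f(\tau)|)+\tfrac18\|t+3\tau\|^2-\tfrac32\|\tau\|^2\\
&=Z_*+g(|y-f(\tau)|)-\tfrac38\|t-\tau\|^2.
\end{aligned}
$$

The value $Z_*$ is taken on an event of probability $\alpha$. The mean of the worst fraction $\alpha$ of the outcomes is therefore at least $Z_*$, with equality exactly when $Z_\tau\le Z_*$ for almost all $\tau$. If $y=f(t)$, equality holds by (12). If $y\ne f(t)$, then $Z_\tau>Z_*$ for all $\tau$ in the cube near $t$, and these form a set of positive probability. Since $Z_*$ does not depend on $y$, the unique optimal decision is $f(t)$. ∎

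Vacuous stages may be appended to (11). By Theorems 1 and 4, for each $N\ge4$ a map between cubes occurs in this way as a unique optimal rule if and only if it is continuous. In particular, the optimal rule can be nowhere differentiable, or can be a curve filling a square.

Theorem 1 does not extend to all risk measures. Call $\rho$ *finitely polyhedral* if, for every finite partition $A_1,\dots,A_l$ of the sample space, the function

$$
h(z)=\rho\Big(\sum_i z_i1_{A_i}\Big)\tag{13}
$$

is piecewise linear on $\mathbb R^l$. When the later stages are discrete, the two conclusions of the theorem of [17] stand or fall together.

**THEOREM 5.** *Let $\rho$ be a risk measure (3), and consider programs (1) in which $\xi_3,\dots,\xi_N$ take finitely many values. If $\rho$ is finitely polyhedral, every such program has continuous piecewise linear optimal rules. Otherwise there is such a program with four stages, and a second-stage observation $\xi$ uniform on $[-1,1]$, in which one component of every optimal second-stage decision equals $0$ for $\xi<0$ and $1$ for $\xi>0$.*

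*Proof.* A piecewise linear function (13) is a maximum of finitely many linear forms with nonnegative coefficients. In the first case, therefore, $Q_N,\dots,Q_3$ are polyhedral by induction, and [17], [18] apply as in Theorem 2.

In the second case, some $h$ is the support function of a compact convex set which is not a polytope. A theorem of Klee [7] states that a bounded convex set is a polytope if all its two-dimensional projections are polytopes. Hence $h$ fails to be piecewise linear on some plane through the origin.

There are then vectors $a,b$ in this plane such that $\varphi(s)=h(a+sb)$ is affine on no interval $[0,\delta]$ with $\delta>0$. For otherwise $h$ would be linear on a sector on each side of every ray, and compactness of the circle would make it piecewise linear on the plane.

Put $\psi(s)=\varphi(s)-\varphi(0)-s\varphi'(0+)$. This function is convex, is positive for $s>0$, and has $\psi(0)=\psi'(0+)=0$. So $\psi(s)/s$ is strictly increasing for $s>0$. For $v>0$ and $s\ge0$, let

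$$
\Psi(v,s)=h(va+sb)-v\varphi(0)-s\varphi'(0+)=v\,\psi(s/v).
$$

Then $\Psi$ vanishes for $s=0$ and is nondecreasing in $s$. For $s>0$ it is strictly decreasing in $v$. Consider

$$
\begin{array}{lll}
\text{stage 2:}&0;&t=\xi,\\
\text{stage 3:}&-v\varphi(0)-s\varphi'(0+);&v\le1+y+\zeta,\quad v\le3-y-\zeta,\\
&&s\ge t-\zeta,\quad s\ge-t-(1-\zeta),\\
\text{stage 4:}&z;&z\ge va_i+sb_i-\eta_i\quad(1\le i\le l).
\end{array}\tag{14}
$$

The second-stage variables are $t\in[-1,1]$ and $y\in[0,1]$. The other bounds are $1\le v\le2$, $\ 0\le s\le1$ and $|z|\le B$, where $B=2|a|+|b|$. Let $\zeta$ be $0$ or $1$ with equal probabilities. Independently, let $\eta$ have the distribution of the vector whose $i$th component is $0$ on $A_i$ and $2B$ elsewhere.

Then $Q_4(v,s)=h(va+sb)$, and the two third-stage values are $\Psi(1+y,t^+)$ and $\Psi(2-y,(-t)^+)$. Both are nonnegative and at least one is zero. With $\gamma$ as in the proof of Theorem 3,

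$$
Q_3(t,y)=\gamma(\tfrac12)\big[\Psi(1+y,t^+)+\Psi(2-y,(-t)^+)\big].
$$

This is strictly decreasing in $y$ for $t>0$ and strictly increasing in $y$ for $t<0$. ∎

The second alternative applies to the mean-semideviation $EZ+\lambda\,(E[((Z-EZ)^+)^2])^{1/2}$ with $0<\lambda\le1$. On three equally likely outcomes $(v,s,-v-s)$ with $v,s\ge0$, its value is $\lambda\sqrt{(v^2+s^2)/3}$.

Finally, boundedness cannot simply be dropped from Theorem 1, even for $\rho=C_{1/2}$. Allow unbounded data and decisions in the last two stages, and define $C_{1/2}$ by (2) for integrable costs. Keep the second stage of (14), and follow it by

$$
\begin{array}{lll}
\text{stage 3:}&w;&0\le v\le\min(y+\zeta_1,\ 1-y+\zeta_2,\ \zeta_3),\\
&&w\ge\max(t+\zeta_4,\ -t+\zeta_5,\ \zeta_6),\\
\text{stage 4:}&z;&z\ge\eta-v,\quad z\ge0,
\end{array}\tag{15}
$$

where $P(\eta=j)=2^{-j-1}$ for $j=0,1,\dots$. Then $Q_4(j+s)=2^{-j}(2-s)$ for $0\le s\le1$. Give $\zeta$ the following distribution, in which $k=1,2,\dots$.

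| $\zeta$ | Probability | Third-stage value |
|---|---|---|
| $(0,0,0,-3,-3,-2)$ | $3/4$ | $0$ |
| $(k,k+1,k+1,-2^{-k},-3,-3)$ | $2^{-k-3}$ | $2^{-k}(1-y)+t$ |
| $(k+1,k,k+1,-3,-2^{-k},-3)$ | $2^{-k-3}$ | $2^{-k}y-t$ |

Since $0$ is a $\frac12$-threshold, (2) gives

$$
Q_3(t,y)=\sum_{k\ge1}2^{-k-2}\Big[2^{-k}+(t-2^{-k}y)^++(-t-2^{-k}(1-y))^+\Big].
$$

Again the optimal $y$ is $1$ for $t>0$ and $0$ for $t<0$.

Two questions are not settled here. The first is which finitely polyhedral measures, beyond those of Theorem 1, admit continuous rules for all bounded distributions. The second is whether Theorem 4 holds for proper mixtures of the mean and conditional value-at-risk. For these, Theorems 1 and 3 give continuity without any prescribed modulus, but do not identify the class of rules.
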